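\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pii}{\hat{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Which Optimal Policy Does the Two-Time-Scale\\ Natural Actor-Critic Algorithm Learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

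\begin{document}
\maketitle

\begin{abstract}
Finite sample bounds for actor-critic methods show that the value of the policy approaches the optimum. When several policies are optimal, they do not say which one is learned, or whether the policy converges at all. We study these questions for the tabular natural actor-critic algorithm with $\epsilon$-greedy exploration of Khodadadian, Doan, Romberg and Maguluri, run on a single trajectory. Our main tool is a two-sided bound on every action probability, valid at all times.

Let the critic step size, actor step size and exploration rate be $\alpha_t\asymp t^{-\nu}$, $\beta_t\asymp t^{-\sigma}$ and $\epsilon_t\asymp t^{-\xi}$, with $\nu+\xi<\sigma<1$. We prove that the policy converges almost surely on every ergodic Markov decision process if and only if $\sum_t\alpha_t\beta_t<\infty$. In that case, and for $\xi>0$, the support of the limit consists exactly of the actions that remain optimal to order $\lfloor(1-\sigma)/\xi\rfloor$ when the agent's hand trembles. Otherwise, the bias of the critic can select a less robust optimal action, or keep the policy oscillating forever. In both cases the expected error of the last policy decays like $\exp(-cT^{1-\sigma})$, and we identify the constant $c$.
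\end{abstract}

\section{Introduction}

In reinforcement learning, an agent looks for an optimal policy of an unknown Markov decision process (MDP). Actor-critic (AC) methods \cite{konda} do this with two coupled recursions: the critic estimates the $Q$-function of the current policy, and the actor uses the estimate to improve the policy. In natural AC, the actor takes natural policy gradient (NPG) steps \cite{kakade}.

Khodadadian, Doan, Romberg and Maguluri \cite{source} analyzed a fully online natural AC algorithm. It makes one critic update and one actor update per observed transition, and it explores by mixing the actor's policy with a vanishing amount of the uniform policy. They proved that a randomly chosen iterate is $\delta$-optimal in expectation after $\tilde\cO(\delta^{-6})$ samples.

A guarantee on the value does not determine what the agent ends up doing. Many MDPs have several optimal policies, for example when two routes to a goal have the same length, and these policies can differ greatly in their tolerance to mistakes. We ask whether the policy of \cite{source} converges, and to what. The known results on NPG suggest a limit that uses every optimal action, and stochastic approximation suggests that square-summable actor steps are enough for convergence. Both suggestions turn out to be wrong. The actor adds up all the estimates of the critic, so it responds to effects that vanish over time but are not summable. There are two such effects, one caused by exploration and one by sampling from a single trajectory.

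\medskip
\noindent{\bf Main contributions:}
\begin{itemize}
\item We determine the logarithm of every action probability, at all times and with high probability, up to an error of order $1+\sum_{u<t}\alpha_u\beta_u$ (Theorem \ref{thm:main}). Here $\alpha_t$ and $\beta_t$ are the step sizes of the critic and the actor. The result covers every schedule for which the bound of \cite{source} tends to zero.
\item We deduce the exact exponent of the expected error of the last policy. It is the exponent of NPG with exact $Q$-functions (Corollary \ref{cor:rate}).
\item We prove that the policy converges almost surely on every ergodic MDP if and only if $\sum_t\alpha_t\beta_t<\infty$ (Theorems \ref{thm:conv} and \ref{thm:need}). This holds for each discount factor.
\item We show that vanishing $\epsilon$-greedy exploration removes optimal actions from the limit. It keeps exactly those that are robust to a trembling hand up to an order set by the schedule (Corollary \ref{cor:select}). We also find the exact order that is guaranteed when $\sum_t\alpha_t\beta_t=\infty$.
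\end{itemize}

\subsection{Related works}

\textbf{Actor-critic:} Since \cite{source}, a sample complexity of $\tilde\cO(\delta^{-2})$ has been obtained for on-policy mirror descent with batch evaluation \cite{lilan,julan}, for mirror descent with a temporal difference critic \cite{tdpmd}, and for the last iterate of a single-loop off-policy AC algorithm \cite{hamza}. These are worst-case upper bounds on the error in value. Our results concern a fixed MDP, are two-sided, and describe the policy itself.

\textbf{Convergence of the policy:} With exact $Q$-functions, NPG converges at a geometric rate governed by the smallest action gap, and its policies converge \cite{linear,phi,muller}; see \cite{liwei} for other mirror maps. The NPG flow selects a generalized maximum entropy optimal policy \cite{muller}. With sampling, the closest results are those of Hu, Ji and Telgarsky \cite{hu} and of Li, Lan and Zhao \cite{hpmd}. The former bound the Kullback--Leibler distance between a batch natural AC method and the maximum entropy optimal policy. The latter prove almost sure convergence to that policy for a method that uses a generative model and an explicit vanishing regularizer. We know of no earlier result that identifies the selected actions, or gives a sharp condition for policy convergence, for a natural AC algorithm with one sample per update.

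\textbf{$\epsilon$-greedy:} On-policy learning with a constant exploration rate is known to solve a perturbed MDP in which the agent accounts for its own exploration \cite{john,singh,shani}. Our ranking of optimal actions comes from expanding that MDP in the exploration rate. It applies Selten's trembling hand \cite{selten} in the way that Blackwell \cite{blackwell} and Veinott \cite{veinott} treat the discount factor. The principle that slowly vanishing perturbations select minimizers hierarchically is known in deterministic convex optimization \cite{cabot}.

\textbf{Stochastic approximation:} Markovian noise is known to produce a bias proportional to the step size \cite{huo,lauand}. We compute this bias inside the AC loop, where some actions are sampled at a vanishing rate. The proofs use the Poisson equation \cite{bmp}, summation by parts as in iterate averaging \cite{polyak}, and the idea that the accumulated $Q$-functions of an exponential-weights actor obey a soft Bellman equation \cite{azar,vieillard}.

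\section{Natural Actor-Critic with $\epsilon$-Greedy Exploration}

Consider an MDP $(\cS,\cA,\cP,\cR,\gamma)$ with finite state and action sets, transition probabilities $\cP(s'|s,a)$, rewards $\cR(s,a)\in[-1,1]$ and discount factor $\gamma\in(0,1)$. We write $V^\pi$ and $Q^\pi$ for the discounted value functions of a policy $\pi$, and $V^*$ for the optimal value function. State-action pairs are denoted by $y$ and $z$, and $\pi(z)=\pi(a|s)$ for $z=(s,a)$. The norm $\|\cdot\|$ is the maximum norm.

For a function $Q$ of pairs and a function $V$ of states, let
\[
\ip{\pi}{Q}(s)=\sum_a\pi(a|s)Q(s,a),\qquad
\overline{Q}(s)=\frac1{|\cA|}\sum_aQ(s,a),\qquad
\cP V(z)=\sum_{s'}\cP(s'|z)V(s'),
\]
and $(\max Q)(s)=\max_aQ(s,a)$. Functions of states are also viewed as functions of pairs. The transition matrix of $\pi$ on pairs is given by $P^\pi Q=\cP\ip{\pi}{Q}$.

\subsection{The algorithm}

Algorithm \ref{alg} is Algorithm 1 of \cite{source}, run indefinitely and with the index of $\epsilon_t$ shifted by one. Rewards lie in $[0,1]$ in \cite{source}. This makes no difference, since an increasing affine change of the rewards amounts to changing $Q_0$ and rescaling $\beta_t$.

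\begin{algorithm}[ht]
\caption{Two-time-scale natural AC of \cite{source}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a table $Q_0$, uniform policies $\pi_0=\pii_0$, and an initial pair $Z_0=(S_0,A_0)$
\FOR{$t=0,1,2,\dots$}
\STATE Draw $S_{t+1}\sim\cP(\cdot|Z_t)$ and $A_{t+1}\sim\pii_t(\cdot|S_{t+1})$, and set $Z_{t+1}=(S_{t+1},A_{t+1})$
\STATE $\zeta_t=\cR(Z_t)+\gamma Q_t(Z_{t+1})-Q_t(Z_t)$
\STATE $Q_{t+1}(z)=Q_t(z)+\alpha_t\zeta_t\one\{Z_t=z\}$ for all $z$
\STATE $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\beta_tQ_{t+1}(s,a))$ for all $s,a$
\STATE $\pii_{t+1}=(1-\epsilon_{t+1})\pi_{t+1}+\epsilon_{t+1}/|\cA|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout the paper,
\begin{equation}\label{eq:steps}
\alpha_t=\frac{\alpha}{(t+1)^\nu},\quad
\beta_t=\frac{\beta}{(t+1)^\sigma},\quad
\epsilon_t=\frac{\epsilon}{\max(t,1)^\xi},\qquad
\nu>0,\quad \xi\ge0,\quad \nu+\xi<\sigma<1,
\end{equation}
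where $\beta>0$ and $\alpha,\epsilon\in(0,1]$, with $\epsilon<1$ if $\xi=0$. The bound in \cite[Theorem 3.1]{source} tends to zero when \eqref{eq:steps} holds and $0<\xi<\nu$.

\subsection{The order of an action}

Suppose that the agent's hand trembles: with probability $\varepsilon$, the intended action is replaced by a uniform one. The best achievable $Q$-function is then the unique solution of
\begin{equation}\label{eq:bellman}
Q^*_\varepsilon=\cR+\gamma\cP\big[(1-\varepsilon)\max Q^*_\varepsilon+\varepsilon\overline{Q^*_\varepsilon}\big].
\end{equation}
Define the \emph{gap} $\Delta_\varepsilon=\max Q^*_\varepsilon-Q^*_\varepsilon\ge0$.

\begin{lemma}\label{lem:order}
For each pair $z$, either $\Delta_\varepsilon(z)=0$ for all small $\varepsilon\ge0$, or $\Delta_\varepsilon(z)=c\varepsilon^j+\cO(\varepsilon^{j+1})$ for some $c>0$ and $j\in\{0,1,\dots,|\cS|\}$. Every state has an action of the first kind.
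\end{lemma}

We say that $z$ has \emph{order} $\infty$ in the first case and order $j$ in the second. The suboptimal actions are those of order $0$. Higher orders rank the optimal actions by robustness. For instance, an action has order $j$ if its only drawback is that $j$ subsequent mistakes would lead to a loss; see Section \ref{sec:need}.

\section{Main Result: Finite Time Bounds and the Limit of the Policy}

We use the following assumption, which is that of \cite{source} without aperiodicity.

\begin{assumption}\label{ass}
Every deterministic policy induces an irreducible Markov chain on $\cS$.
\end{assumption}

The results are stated in terms of three deterministic, nondecreasing sequences:
\[
G_t(z)=\sum_{u<t}\beta_u\Delta_{\epsilon_u}(z),\qquad
\Gamma_t=\max_s\min_aG_t(s,a),\qquad
\Lambda_t=\sum_{u<t}\alpha_u\beta_u .
\]
The sequence $\Gamma_t$ is bounded. Indeed, it is zero if $\xi=0$, and eventually constant by Lemma \ref{lem:order} if the actions of order $\infty$ attain the minimum; in any case it is at most the finite value of $G_\infty$ at these actions.

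\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} and \eqref{eq:steps}, there is a constant $C$, independent of the rewards, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\big|\log\pi_t(a|s)+G_t(s,a)\big|\le C(1+\Gamma_t+\Lambda_t)+\tfrac12\log(1/\delta)
\qquad\text{for all }t,s,a.
\]
\end{theorem}

The proof is in Section \ref{sec:proof}. A first consequence is the exact rate of the last iterate.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:main}, let $\xi>0$. Suppose that some action is suboptimal, and let $\Delta_{\min}$ be the smallest positive entry of $\Delta_0$. Then
\[
\E\|V^*-V^{\pi_T}\|=\exp\Big(-\big(\Delta_{\min}+o(1)\big)\frac{\beta T^{1-\sigma}}{1-\sigma}\Big).
\]
\end{corollary}

The exponent $\Delta_{\min}\sum_{t<T}\beta_t$ is the one known for exact NPG \cite{phi,muller}. On a fixed MDP, the actor's policy is therefore $\delta$-optimal after $\Theta(\log^{1/(1-\sigma)}(1/\delta))$ samples. For the schedule with $\sigma=5/6$, for which \cite{source} obtains $\tilde\cO(\delta^{-6})$ for a random exploring policy $\pii_t$, this is $\Theta(\log^6(1/\delta))$. The constant depends on $\Delta_{\min}$, so it is not a worst-case bound.

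We next turn to the optimal actions.

\begin{theorem}\label{thm:conv}
Under Assumption \ref{ass} and \eqref{eq:steps}, suppose that $\sum_t\alpha_t\beta_t<\infty$, that is, $\nu+\sigma>1$. Then almost surely $\pi_t(z)e^{G_t(z)}$ has a finite positive limit for every $z$. In particular, $\pi_t$ converges almost surely to a policy $\pi_\infty$, and $\pi_\infty(z)>0$ if and only if $G_\infty(z)<\infty$.
\end{theorem}

\begin{corollary}\label{cor:select}
Under Assumption \ref{ass} and \eqref{eq:steps}, let $\xi>0$ and
\begin{equation}\label{eq:k}
k=\max\{j\in\mathbb{Z}_{\ge0}:\ j\xi\le1-\sigma\ \text{ and }\ j\xi<\nu\}.
\end{equation}
Then $\pi_t(z)\to0$ almost surely for every $z$ of order at most $k$. If $\nu+\sigma>1$, then $k=\lfloor(1-\sigma)/\xi\rfloor$, and almost surely the support of $\pi_\infty$ is exactly the set of pairs of order greater than $k$.
\end{corollary}

Thus slower decay of exploration yields a limit with smaller support. If $\xi$ is so small that $k\ge|\cS|$, the surviving actions are optimal for all sufficiently small trembles. The schedule $(\nu,\sigma,\xi)=(1/2,5/6,1/6)$ recommended in \cite{source} lies exactly at the threshold for $k=1$. Under it, an optimal action with $\Delta_\varepsilon(z)=c\varepsilon+\cO(\varepsilon^2)$ is abandoned at a polynomial rate: $t^{c\beta\epsilon}\pi_t(z)$ has a finite positive limit.

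\section{Need for Summability of $\alpha_t\beta_t$}\label{sec:need}

In this section we show that the step size conditions above are sharp.

\begin{theorem}\label{thm:need}
Fix $\gamma\in(0,1)$ and a schedule \eqref{eq:steps} with $\nu+\sigma\le1$. There are two-action MDPs with discount factor $\gamma$, irreducible and aperiodic under every policy, such that the following hold for every $Q_0$.
\begin{enumerate}
\item[(I)] On the first MDP, $\pi_t$ fails to converge with positive probability.
\item[(II)] Let $\xi>0$, and let $k$ be as in \eqref{eq:k}. The second MDP has a state whose actions have orders $k+1$ and $\infty$, and the probability of the action of order $k+1$ tends to one almost surely.
\end{enumerate}
\end{theorem}

For example, the theorem applies to $(\nu,\sigma,\xi)=(1/4,3/4,1/8)$, although $\sum_t\beta_t^2/\epsilon_t<\infty$ and the bound of \cite{source} tends to zero. The proof of (II) also shows that the term $\Lambda_t$ in Theorem \ref{thm:main} cannot be replaced by $o(\Lambda_t)$.

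The mechanism is an inspection paradox. The actor reads $Q_t(z)$ at every step, while the critic changes it only on visits to $z$. If favorable outcomes of $z$ tend to be followed by long absences from $z$, then high estimates are read more often than low ones. This gives a bias of order $\alpha_t$, which the actor accumulates with weights $\beta_t$. We describe the two MDPs here and analyze them in Section \ref{sec:bias}. The actions are $\pm1$, also written $\pm$. Unless stated otherwise, the reward is zero and the two actions have the same effect.

\medskip
\textbf{(I) Oscillation:} There are two hubs $x_1$ and $x_2$. A \emph{corridor} of length $L$ is a deterministic path of $L$ transitions from a hub to a hub, through $L-1$ states of its own. For each type $h=\pm1$, each hub has a corridor back to itself (a \emph{loop}) and a corridor to the other hub (a \emph{crossing}). For a large integer $N$, the lengths and rewards are as follows.
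\[
\begin{array}{l|ccc}
&\text{length from }x_1&\text{length from }x_2&\text{reward in its first state}\\\hline
\text{loop of type }h&(72-14h)N+1&(72+18h)N+1&h\\
\text{crossing of type }h&(18-17h)N&(18+15h)N&-h/2
\end{array}
\]
Action $a$ at a hub selects the type $h=a$ with probability $3/4$ and $h=-a$ otherwise. Independently, it selects the loop with probability $1/3$ and the crossing otherwise. Every policy uses all corridors, and there are cycles of the coprime lengths $4N$ and $58N+1$. The reward of each excursion has mean zero, so all policies are optimal.

\medskip
\textbf{(II) Selection of a less robust action:} Let $j=k+1$. The states are $x$, $o$, a safe path $o_0,\dots,o_j$, a risky path $c_0,\dots,c_j$, and four lottery states $l_{h,i}$ with $h=\pm1$ and $i\in\{0,1\}$. Outside $x$, the transitions are deterministic:
\[
l_{h,i}\to o_i,\qquad
o_i\to o_{i-1},\quad c_i\xrightarrow{\,-\,}o_{i-1},\quad c_i\xrightarrow{\,+\,}c_{i-1}\ \ (i\ge1),\qquad
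o_0,c_0\to o\to x .
\]
From $x$, let $\cP(s|x,a)=\eta(2+a\chi(s))$ for $s\notin\{x,o\}$, where $\eta=1/(4j+12)$ and
\[
\chi(c_j)=1,\qquad \chi(o_j)=-1,\qquad \chi(l_{h,i})=h(2i-1),\qquad \chi=0\text{ elsewhere}.
\]
Every policy visits all states and has cycles of lengths $3$ and $4$. The reward is $h$ at $l_{h,i}$ and $-\lambda$ at $c_0$, where $\lambda>0$ is small. By induction, $V^\pi(o_i)-V^\pi(c_i)=\lambda\gamma^i\prod_{r=1}^i\pi(+|c_r)$. The lottery states contribute equally to the two actions at $x$, so
\begin{equation}\label{eq:cliff}
Q^\pi(x,+)-Q^\pi(x,-)=-2\eta\lambda\gamma^{j+1}\prod_{i=1}^j\pi(+|c_i).
\end{equation}
Action $-$ is thus best everywhere, and with tremble $\varepsilon$ action $+$ is executed with probability $\varepsilon/2$. Hence $(c_i,+)$ has order $i-1$ for $i\ge1$, $(x,+)$ has order $j$, and $(x,-)$ has order $\infty$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:conv}: Accumulated Critic Error}\label{sec:proof}

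The analysis in \cite{source} sums the norms of the critic's errors. We instead bound their signed sum, in which most of the error cancels.

Let $P_t=P^{\pii_t}$ and $\cF_t=\sigma(Z_0,\dots,Z_t)$, and let $\E_t$ denote expectation given $\cF_t$. The variables $Q_t$, $\pi_t$ and $\pii_t$ are $\cF_t$-measurable, and $Z_{t+1}$ has conditional law $P_t(Z_t,\cdot)$. Constants $C$, and those in $\cO(\cdot)$, are deterministic. They may depend on $\cS$, $\cA$, $\cP$, $\gamma$, $\|Q_0\|$ and the parameters in \eqref{eq:steps}, but not on time indices or $\delta$.

Set $p=\frac12\min(\nu,\sigma-\nu-\xi)$ and $\kappa_t=(t+1)^{-p}$. We use the following without comment:
\[
\frac1{t+1}\le C\beta_t,\quad
\beta_t\le C\kappa_t^2\alpha_t\epsilon_t,\quad
\alpha_t\le\kappa_t^2,\quad
\epsilon_t^{-p}\le\frac{C}{\kappa_t},\quad
0\le\epsilon_t-\epsilon_{t+1}\le\frac{C\epsilon_t}{t+1}.
\]
Since $\alpha_t\le1$, induction gives $\|Q_t\|\le\max(\|Q_0\|,1/(1-\gamma))$. Define
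\[
e_t=Q_t-Q^*_{\epsilon_t},\qquad
\rho_t=\cR+\gamma P_tQ_t-Q_t,\qquad
\ell_t=\sum_z\pi_t(z)^p\Delta_{\epsilon_t}(z).
\]
These are bounded by $C$, and $\E_t\zeta_t=\rho_t(Z_t)$. Subtracting \eqref{eq:bellman}, and using $0\le\ip{\pi_t}{\Delta_{\epsilon_t}}\le\ell_t$, we obtain
\begin{equation}\label{eq:residual}
\rho_t=\gamma\cP\big[(1-\epsilon_t)\ip{\pi_t}{e_t-\Delta_{\epsilon_t}}+\epsilon_t\overline{e_t}\big]-e_t
=-(I-\gamma P_t)e_t+\cO(\ell_t).
\end{equation}
Finally, let
\[
W_t=\sum_{u<t}\beta_u\rho_u,\qquad
H_{n,t}=\sum_{u=n}^{t-1}\beta_u\ell_u,\qquad
M_t=\max_{u\le t}\|\log\pi_u+G_u\|.
\]
We begin with a pathwise statement about the actor.

\begin{proposition}\label{prop:actor}
On every sample path,
\[
M_t+H_{0,t}\le C\Big(1+\Gamma_t+\Lambda_t+\max_{u\le t}\|W_u\|\Big).
\]
If $\Lambda_\infty<\infty$ and $W_t$ converges, then $\log\pi_t+G_t$ converges.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:actor}}

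Let $X_t=\sum_{u<t}\beta_u(Q_{u+1}-Q^*_{\epsilon_u})$ and $Y_t=\log\overline{\exp(X_t-G_t)}$. Since $X_t-G_t$ differs from $\sum_{u<t}\beta_uQ_{u+1}$ by a function of the state,
\begin{equation}\label{eq:logpi}
\log\pi_t+G_t=X_t-Y_t-\log|\cA|,\qquad
\|Y_t\|\le\|X_t\|+\Gamma_t+\log|\cA|.
\end{equation}
As $Q_{t+1}=Q_t+\cO(\alpha_t)$, we have $X_{t+1}-X_t=\beta_te_t+\cO(\alpha_t\beta_t)$ and
\begin{equation}\label{eq:Y}
Y_{t+1}-Y_t=\log\ip{\pi_t}{\exp(X_{t+1}-X_t-\beta_t\Delta_{\epsilon_t})}
=\beta_t\ip{\pi_t}{e_t-\Delta_{\epsilon_t}}+\cO(\alpha_t\beta_t).
\end{equation}
Multiplying \eqref{eq:residual} by $\beta_t$ therefore gives
\[
X_{t+1}-X_t=\gamma\cP\big[(1-\epsilon_t)(Y_{t+1}-Y_t)+\epsilon_t(\overline{X_{t+1}}-\overline{X_t})\big]-\beta_t\rho_t+\cO(\alpha_t\beta_t).
\]
We sum by parts, using $X_0=Y_0=0$ and the fact that the increments of $X_t$ and $Y_t$ are $\cO(\beta_t)$. The result is
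\begin{align}
X_t&=\gamma\cP\big[(1-\epsilon_t)Y_t+\epsilon_t\overline{X_t}\big]+\Xi_t,\label{eq:soft}\\
\Xi_t&=\gamma\cP\sum_{u<t}(\epsilon_u-\epsilon_{u+1})(\overline{X_u}-Y_u)-W_t+\sum_{u<t}\cO(\alpha_u\beta_u).\nonumber
\end{align}
Together with \eqref{eq:logpi}, this yields
\[
(1-\gamma)\|X_t\|\le2\sum_{u<t}(\epsilon_u-\epsilon_{u+1})\|X_u\|+C(1+\Gamma_t+\Lambda_t)+\max_{u\le t}\|W_u\|.
\]
Since $\sum_u(\epsilon_u-\epsilon_{u+1})\le1$, the discrete Gronwall inequality and \eqref{eq:logpi} give the bound on $M_t$.

For $u<t$ we have $\pi_u(z)\le\min(1,e^{M_t-G_u(z)})$ and $\beta_u\Delta_{\epsilon_u}(z)=G_{u+1}(z)-G_u(z)\le C$. Hence
\[
H_{0,t}\le|\cS||\cA|\int_0^\infty\min\big(1,e^{p(M_t+C-g)}\big)\,dg\le C(1+M_t).
\]

Now suppose that $\Lambda_\infty<\infty$ and $W_t$ converges. Then $X_t$ and $Y_t$ are bounded, so $\Xi_t$ has a limit $\Xi_\infty$. Let $\epsilon_\infty=\lim_t\epsilon_t$. By \eqref{eq:soft}, every limit point $X$ of $X_t$ satisfies
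\[
X=\gamma\cP\big[(1-\epsilon_\infty)\log\overline{\exp(X-G_\infty)}+\epsilon_\infty\overline{X}\big]+\Xi_\infty .
\]
The logarithm is finite because $\Gamma_t$ is bounded. The right side is a $\gamma$-contraction in $X$, so the limit point is unique. Thus $X_t$ and $Y_t$ converge, and \eqref{eq:logpi} completes the proof.\qed

\subsection{Analysis of the critic}

Under Assumption \ref{ass}, every policy $\pi$ induces an irreducible chain on $\cS$. Let $\mu^\pi$ be its stationary distribution, and put $d^\pi(s,a)=\mu^\pi(s)\pi(a|s)$. Let $\tau^\pi_s(s')$ be the expected time to reach $s$ from $s'$, with $\tau^\pi_s(s)=0$. For a policy with positive entries and $y=(s,a)$, define
\[
\psi^\pi_y(z)=\cP\tau^\pi_s(z)-\frac{\one\{z=y\}}{d^\pi(y)}.
\]
Write $d_t=d^{\pii_t}$, $J_t=1/d_t(Z_t)$ and $J_t'=1/d_t(Z_{t+1})$. The next three lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:poisson}
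The functions $\mu^\pi$, $1/\mu^\pi$ and $\tau^\pi_s$ are bounded and Lipschitz in $\pi$. Moreover, $J_t,J_t'\le C/\epsilon_t$, $\E_tJ_t'\le C$, and for $y=(s,a)$,
\begin{equation}\label{eq:poisson}
\ip{\pi}{\psi^\pi_y}=\tau^\pi_s-1,\qquad
(\psi^\pi_y-P^\pi\psi^\pi_y)(z)=1-\frac{\one\{z=y\}}{d^\pi(y)}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $v_t=\|\pi_{t+1}-\pi_t\|+\|\log\pii_{t+1}-\log\pii_t\|+1/(t+1)$. Then $v_t\le C\beta_t$, and also
\[
v_t\le C\beta_t\big(\|e_t\|+\alpha_t+\ell_t/\kappa_t\big)+C/(t+1).
\]
\end{lemma}

For $n\le t$ and $\delta\in(0,1)$, let
\[
L_{n,t}=1+\Lambda_t-\Lambda_n+\log(1/\delta),\qquad
F_{n,t}=\sum_{u=n}^{t-1}\beta_u\|e_u\|^2.
\]
We write $A_{n,t}\preceq B_{n,t}$ if there are constants $C$ and $n_0$ with the following property: for all $n\ge n_0$ and $\delta\in(0,1)$,
\[
\mathbb{P}\big(|A_{n,t}|\le CB_{n,t}\text{ for all }t\ge n\ \big|\ \cF_n\big)\ge1-\delta .
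\]
Finitely many such statements can be combined by a union bound, because dividing $\delta$ by a constant multiplies $L_{n,t}$ by at most a constant.

\begin{lemma}\label{lem:conc}
We have $\sum_{u=n}^{t-1}\alpha_u\beta_uJ_u\preceq L_{n,t}$. If $x_t$ is $\cF_{t+1}$-measurable, $|x_t|\le C\kappa_t$ and $\E_tx_t^2\le C\kappa_t^2\alpha_t\beta_tJ_t$, then $\sum_{u=n}^{t-1}(x_u-\E_ux_u)\preceq\kappa_nL_{n,t}$.
\end{lemma}

A \emph{weight} is a sequence $w_t=w(\pi_t,\pii_t)$, where $w$ is a fixed bounded Lipschitz function. Constants may depend on $w$. We collect remainders in
\begin{equation}\label{eq:r}
r_t=\kappa_t\Big[\beta_t\big(\alpha_t+\|e_t\|^2+\ell_t\big)+\frac1{t+1}\Big],\qquad
\sum_{u=n}^{t-1}r_u\le C\kappa_n(L_{n,t}+F_{n,t}+H_{n,t}).
\end{equation}
The following lemma is the main step. Its bounds contain no factor $1/\epsilon_t$, although the pair $y$ may be visited only at a rate of order $\epsilon_t$.

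\begin{lemma}\label{lem:avg}
Fix a pair $y$, a weight $w_t$ and $m\in\{1,2\}$. Write $\psi_t=\psi^{\pii_t}_y$ and
\[
\phi_t=\beta_tw_te_t(y)^{m-1}\rho_t(y),\qquad
D_t=\E_t\big[(\phi_{t+1}-\phi_t)\psi_t(Z_{t+1})\big].
\]
Then $|D_t|\le C\alpha_t\beta_t$, and
\[
\sum_{u=n}^{t-1}(\phi_u-D_u)\preceq\kappa_n(L_{n,t}+F_{n,t}+H_{n,t})+(m-1)L_{n,t}.
\]
\end{lemma}

\begin{proof}
Let $f(x)=x^m/m$ and
\[
K_t=\frac{\beta_tw_t}{\alpha_td_t(y)},\qquad
U_t=K_tf(e_t(y))-\phi_t\psi_t(Z_t).
\]
By Lemmas \ref{lem:poisson} and \ref{lem:drift},
\[
|K_t|\le C\kappa_t^2,\quad
|K_{t+1}-K_t|\le C\kappa_t^2v_t,\quad
|\psi_t(z)|\le\frac{C}{d_t(z)},\quad
|\psi_{t+1}(z)-\psi_t(z)|\le\frac{C\beta_t}{d_t(z)}.
\]
In particular $|U_t|\le C\kappa_t^2$. By contraction in \eqref{eq:bellman}, $Q^*_\varepsilon$ is Lipschitz in $\varepsilon$, so
\[
e_{t+1}(y)-e_t(y)=\alpha_t\zeta_t\one\{Z_t=y\}+\cO(1/(t+1)).
\]
Each of $w_t$, $e_t$ and $\rho_t$ changes by $\cO(\alpha_t)$ in one step. Hence $|\phi_{t+1}-\phi_t|\le C\alpha_t\beta_t$, and $\E_tJ_t'\le C$ gives the bound on $D_t$.

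Consider the first term of $U_t$. Since $|f(e_{t+1}(y))|\le C(\|e_t\|+\alpha_t)$, the second bound of Lemma \ref{lem:drift} gives $|(K_{t+1}-K_t)f(e_{t+1}(y))|\le Cr_t$. Expanding $f$, we find
\begin{equation}\label{eq:first}
\begin{split}
K_{t+1}f(e_{t+1}(y))-K_tf(e_t(y))
={}&\beta_tw_te_t(y)^{m-1}\zeta_t\frac{\one\{Z_t=y\}}{d_t(y)}\\
&+(m-1)\cO(\alpha_t\beta_tJ_t)+\cO(r_t).
\end{split}
\end{equation}
For the second term,
\begin{equation}\label{eq:second}
\begin{split}
\phi_{t+1}\psi_{t+1}(Z_{t+1})-\phi_t\psi_t(Z_t)
={}&\phi_t\big(\psi_t(Z_{t+1})-\psi_t(Z_t)\big)\\
&+(\phi_{t+1}-\phi_t)\psi_t(Z_{t+1})+\cO(\beta_t^2J_t').
\end{split}
\end{equation}
The first term on the right of \eqref{eq:first} has conditional mean $\phi_t\one\{Z_t=y\}/d_t(y)$. By \eqref{eq:poisson}, that of \eqref{eq:second} has conditional mean $\phi_t\one\{Z_t=y\}/d_t(y)-\phi_t$. Subtracting, and using $\beta_t^2\le Cr_t$, we get
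\begin{equation}\label{eq:Udrift}
\E_t[U_{t+1}-U_t]=\phi_t-D_t+(m-1)\cO(\alpha_t\beta_tJ_t)+\cO(r_t).
\end{equation}
Equations \eqref{eq:first} and \eqref{eq:second} also show that $x_t=U_{t+1}-U_t$ satisfies $|x_t|\le C\beta_t(J_t+J_t')$. Thus $|x_t|\le C\beta_t/\epsilon_t\le C\kappa_t^2\alpha_t$ and $\E_t|x_t|\le C\beta_tJ_t$, so Lemma \ref{lem:conc} applies to $x_t$. As $|U_t-U_n|\le C\kappa_n^2$, it gives $\sum_{u=n}^{t-1}\E_ux_u\preceq\kappa_nL_{n,t}$. The claim follows by summing \eqref{eq:Udrift} and using \eqref{eq:r} and the first part of Lemma \ref{lem:conc}.
\end{proof}

\begin{proposition}\label{prop:critic}
We have
\[
F_{n,t}\preceq L_{n,t}+H_{n,t},\qquad
\|W_t-W_n\|\preceq\Lambda_t-\Lambda_n+\kappa_n(L_{n,t}+H_{n,t}).
\]
\end{proposition}

\begin{proof}
Let $q_t=\sum_yd_t(y)e_t(y)^2$. Since $d_t$ is stationary for $P_t$, the Cauchy--Schwarz inequality gives $\sum_yd_t(y)e_t(y)(P_te_t)(y)\le q_t$. Since $P_t(y,z)\le\pii_t(z)\le Cd_t(z)$, Jensen's inequality gives $(P_te_t)(y)^2\le Cq_t$. By \eqref{eq:residual},
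\[
-\sum_yd_t(y)e_t(y)\rho_t(y)\ge(1-\gamma)q_t-C\ell_t,\qquad
-\sum_ye_t(y)\rho_t(y)\ge\tfrac12\|e_t\|^2-Cq_t-C\ell_t .
\]
For a suitable constant $C_1$, it follows that
\[
\|e_t\|^2\le-\sum_y\big(2+C_1d_t(y)\big)e_t(y)\rho_t(y)+C\ell_t .
\]
Multiply by $\beta_t$, sum over time, and apply Lemma \ref{lem:avg} with $m=2$ and $w_t=2+C_1d_t(y)$. This gives $F_{n,t}\preceq L_{n,t}+H_{n,t}+\kappa_nF_{n,t}$. After increasing $n_0$, the last term can be absorbed on the left, which proves the first claim. The second follows from the first and Lemma \ref{lem:avg} with $m=1$ and $w_t=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $n\ge n_0$, and note that $\|W_u\|\le Cn$ for $u\le n$. By Propositions \ref{prop:actor} and \ref{prop:critic}, with probability at least $1-\delta$ we have for all $t$
\[
M_t+H_{0,t}\le C(1+n+\Gamma_t+\Lambda_t)+C\kappa_n\big(\log(1/\delta)+H_{0,t}\big).
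\]
The constant does not depend on $n$ or $\delta$, so we may fix $n$ with $C\kappa_n\le1/2$. Then, with a new constant,
\begin{equation}\label{eq:final}
M_t+\tfrac12H_{0,t}\le C(1+\Gamma_t+\Lambda_t)+\tfrac12\log(1/\delta)\qquad\text{for all }t.
\end{equation}
The rewards entered the constants only through $\|\cR\|\le1$.\qed

\subsection{Proof of Theorem \ref{thm:conv}}

If $\Lambda_\infty<\infty$, then \eqref{eq:final} shows that $H_{0,\infty}<\infty$ almost surely. Apply Proposition \ref{prop:critic} with $\delta=n^{-2}$. By the Borel--Cantelli lemma, almost surely, for all large $n$,
\[
\sup_{t\ge n}\|W_t-W_n\|\le C(\Lambda_\infty-\Lambda_n)+C\kappa_n\big(1+\Lambda_\infty+2\log n+H_{0,\infty}\big).
\]
The right side tends to zero. Thus $W_t$ converges, and Proposition \ref{prop:actor} gives the theorem.\qed

\subsection{Proof of the corollaries}

\textit{Corollary \ref{cor:rate}.} The function $V^*-V^\pi$ is the value of $\pi$ for the nonnegative reward $\Delta_0$. Its norm is therefore within constant factors of $\sum_z\pi(z)\Delta_0(z)$. Theorem \ref{thm:main} gives
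\[
\E\pi_T(z)=\exp\big(-G_T(z)+\cO(1+\Gamma_T+\Lambda_T)\big).
\]
For the upper bound use $\int_0^1\delta^{-1/2}d\delta=2$, and for the lower bound take $\delta=1/2$. Now $B_T=\sum_{t<T}\beta_t\sim\beta T^{1-\sigma}/(1-\sigma)$, while $\Gamma_T+\Lambda_T=o(B_T)$ and $G_T(z)=(\Delta_0(z)+o(1))B_T$.\qed

\medskip
\noindent\textit{Corollary \ref{cor:select}.} If $z$ has finite order $j$, then $\beta_t\Delta_{\epsilon_t}(z)\asymp t^{-\sigma-j\xi}$. So $G_\infty(z)=\infty$ exactly when $j\xi\le1-\sigma$. If moreover $j\xi<\nu$, then $\Lambda_t=o(G_t(z))$, and Theorem \ref{thm:main} gives
\begin{equation}\label{eq:elim}
\log\pi_t(z)\sim-G_t(z)\qquad\text{almost surely}.
\end{equation}
If $\nu+\sigma>1$, the first condition in \eqref{eq:k} implies the second, and Theorem \ref{thm:conv} identifies the support.\qed

\section{Proof of Theorem \ref{thm:need}: The Bias of the Critic}\label{sec:bias}

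For a policy $\pi$ with positive entries, define
\begin{gather*}
c^\pi(z,y)=\gamma\operatorname{Cov}_{z'\sim P^\pi(z,\cdot)}\big(Q^\pi(z'),\psi^\pi_y(z')\big),\\
g^\pi(y)=\sum_zd^\pi(z)\,(I-\gamma P^\pi)(y,z)\,c^\pi(z,y),\qquad
b^\pi=(I-\gamma P^\pi)^{-1}g^\pi .
\end{gather*}
These are linear in $\cR$. They are bounded and Lipschitz in $\pi$, because $P^\pi(z,y)/d^\pi(y)=\cP(s|z)/\mu^\pi(s)$ for $y=(s,a)$. The next lemma, proved in Appendix \ref{app:bias}, says that the actor effectively sees $Q^{\pii_t}+\alpha_tb^{\pii_t}$.

\begin{lemma}\label{lem:bias}
For every pair $z$ and weight $w_t$,
\[
\sum_{u=n}^{t-1}\beta_uw_u\big(Q_{u+1}-Q^{\pii_u}-\alpha_ub^{\pii_u}\big)(z)\preceq\kappa_n(L_{n,t}+H_{n,t}).
\]
If $\Lambda_\infty=\infty$, the same sum started at $u=0$ is almost surely $o(\Lambda_t)$.
\end{lemma}

With two actions, write $\partial Q(s)=Q(s,+)-Q(s,-)$ and $\theta_t(s)=\log(\pi_t(+|s)/\pi_t(-|s))$. Since $\nu+\sigma\le1$, we have $\Lambda_\infty=\infty$, and almost surely
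\begin{equation}\label{eq:theta}
\theta_t=\sum_{u<t}\beta_u\,\partial Q_{u+1}=\sum_{u<t}\beta_u\big(\partial Q^{\pii_u}+\alpha_u\,\partial b^{\pii_u}\big)+o(\Lambda_t).
\end{equation}
We compute the bias in one special case. Suppose that $\cR$ depends only on the state and $\cP\cR=0$. Then $Q^\pi=\cR$ for every $\pi$, and the first identity in \eqref{eq:poisson} gives
\begin{equation}\label{eq:fair}
c^\pi(z,y)=\gamma\sum_{s'}\cP(s'|z)\cR(s')\tau^\pi_s(s'),\qquad y=(s,a).
\end{equation}
This vanishes if the transition from $z$ is deterministic.

\subsection{Proof of part (I)}

\textit{Step 1: the bias.} Here \eqref{eq:fair} applies. All gaps are zero, so $H_{n,t}=0$. For a policy $\pi$, let $u_i=\pi(+|x_i)-\pi(-|x_i)$. The mean type selected at $x_i$ is $u_i/2$, and the mean number of loops before a crossing is $1/2$. The table of lengths gives
\[
\tau^\pi_{x_1}(x_2)=(54+12u_2)N+\tfrac12,\qquad
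\tau^\pi_{x_2}(x_1)=(54-12u_1)N+\tfrac12 .
\]
At either hub, the loop of type $h$ is longer than the crossing of type $h$ by $(54+3h)N+1$. For $z=(x_1,a)$ we have $\E h=a/2$, so
\[
c^\pi(z,z)=\gamma\,\E\Big[\frac h3\big((54+3h)N+1-\tau^\pi_{x_1}(x_2)\big)\Big]
=\gamma\Big(N(1-2au_2)+\frac a{12}\Big).
\]
In the same way, $c^\pi(z,z)=\gamma(N(1+2au_1)+a/12)$ for $z=(x_2,a)$.

In this step, $\cO(\cdot)$ is uniform in $N$ and $\pi$. Both hubs are left by a crossing with probability $2/3$, and all lengths lie in $[N,91N]$. Hence $\mu^\pi(x_1)=\mu^\pi(x_2)\in[1/(182N),1/(2N)]$. All expected hitting times are $\cO(N)$, and $c^\pi(z,\cdot)=0$ unless $z$ is at a hub. It follows that $\|g^\pi\|=\cO(1)$, and that $g^\pi$ vanishes except at the hubs and at the last states of the corridors. After leaving a hub, the chain needs at least $N-1$ steps to reach such a state. So $b^\pi(z)=d^\pi(z)c^\pi(z,z)+\cO(\gamma^N)$ when $z$ is at a hub, and
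\[
\begin{pmatrix}\partial b^\pi(x_1)\\ \partial b^\pi(x_2)\end{pmatrix}
=\gamma N\mu^\pi(x_1)\begin{pmatrix}u_1-2u_2\\ u_2+2u_1\end{pmatrix}+\cO(1/N).
\]
Passing from $\pi_t$ to $\pii_t$ multiplies $u_i$ by $1-\epsilon_t$, which is at least $1-\epsilon_2>0$ for $t\ge2$. Let $u_{i,t}$ be the coordinates of $\pi_t$. We fix $N$ so large that $\gamma^N/(1-\gamma)<\gamma$ and, for $t\ge2$,
\begin{equation}\label{eq:field}
\Big|\frac{\partial b^{\pii_t}(x_1)}{m_t}-(u_{1,t}-2u_{2,t})\Big|\le0.1,\qquad
\Big|\frac{\partial b^{\pii_t}(x_2)}{m_t}-(u_{2,t}+2u_{1,t})\Big|\le0.1 .
\end{equation}
Here $m_t=\gamma N\mu^{\pii_t}(x_1)(1-\epsilon_t)\ge m_*:=\gamma(1-\epsilon_2)/182$.

\textit{Step 2: leaving the center.} Let
\[
\Psi_t=\sum_{i=1}^22\log\cosh(\theta_t(x_i)/2)=-\sum_{i=1}^2\log(1-u_{i,t}^2).
\]
We claim that $\mathbb{P}(\Psi_n\ge4)>0$ for all large $n$. Consider a trajectory that reaches $x_1$ and then repeats one cycle: action $+$ with the loop of type $+$, followed by action $-$ with the loop of type $-$, always playing $+$ inside corridors. Each finite initial segment has positive probability, since $\pii_t>0$.

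Along this trajectory, $Q_t$ converges at each pair of the cycle to the discounted return along the cycle. Indeed, the step sizes applied to each such pair have infinite sum, so the upper limit of its absolute error is at most $\gamma$ times that of the next pair. Going around the cycle shows that these upper limits are zero. The return from $(x_1,a)$ is within $\gamma^N/(1-\gamma)<\gamma$ of $a\gamma$. Hence $\partial Q_t(x_1)$ has a positive limit and $\theta_t(x_1)\to\infty$, which proves the claim.

\textit{Step 3: approaching the boundary.} The function $2\log\cosh(\theta/2)$ is convex, with derivative $\tanh(\theta/2)$. Therefore
\[
\Psi_{t+1}-\Psi_t\ge\beta_t\sum_iu_{i,t}\,\partial Q_{t+1}(x_i).
\]
Apply Lemma \ref{lem:bias} with the weights $u_{i,t}$ and $\delta=1/2$, recalling that $\partial Q^\pi=0$. With probability at least $1/2$ given $\cF_n$,
\[
\Psi_t\ge\Psi_n+\sum_{l=n}^{t-1}\alpha_l\beta_l\sum_iu_{i,l}\,\partial b^{\pii_l}(x_i)-C\kappa_n(2+\Lambda_t-\Lambda_n)\qquad\text{for all }t\ge n.
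\]
If $\Psi_l\ge2$, then $u_{1,l}^2+u_{2,l}^2\ge1-e^{-1}>0.6$, and by \eqref{eq:field} the inner sum is at least $0.4m_*$. Take $n$ so large that Step 2 applies and $C\kappa_n\le\min(1,0.2m_*)$. If the displayed inequalities hold and $\Psi_n\ge4$, induction gives $\Psi_t\ge2+0.2m_*(\Lambda_t-\Lambda_n)$ for all $t\ge n$. Hence $\Psi_t\to\infty$ with positive probability.

\textit{Step 4: no limit on the boundary.} Suppose that \eqref{eq:theta} holds, $\Psi_t\to\infty$, and $(u_{1,t},u_{2,t})\to(u_1,u_2)$. Then $|u_1|=1$ or $|u_2|=1$. If $|u_1|=1$, then \eqref{eq:field} gives $u_1\partial b^{\pii_t}(x_2)\ge m_*/2$ eventually. By \eqref{eq:theta}, $u_1\theta_t(x_2)\to\infty$, so $u_2=u_1$. If $|u_2|=1$, the same argument at $x_1$ gives $u_1=-u_2$. Each case implies the other, and their conclusions are incompatible. Thus, almost surely, $\pi_t$ does not converge on the event $\Psi_t\to\infty$.\qed

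\subsection{Proof of part (II)}

First let $\lambda=0$, so that \eqref{eq:fair} applies. Since $\tau^\pi_x(l_{h,i})=i+3$, for $z=(x,a)$ we have
\[
c^\pi(z,z)=\gamma\eta\sum_{h,i}\big(2+ah(2i-1)\big)h(i+3)=2a\gamma\eta .
\]
All other transitions are deterministic. Thus $g^\pi(x,a)=2a\gamma\eta\,d^\pi(x,a)$, and $g^\pi$ vanishes outside the states $x$ and $o$. The chain returns to $x$ only through $o$, and the time to reach $o$ has the same law under both actions at $x$. Hence $\partial((P^\pi)^rg^\pi)(x)=0$ for all $r\ge1$, and
\[
\partial b^\pi(x)=\partial g^\pi(x)=2\gamma\eta\,\mu^\pi(x)\ge2b_*,\qquad b_*:=\frac{\gamma\eta}{j+4}.
\]
By linearity in the rewards, $\partial b^\pi(x)\ge2b_*-C\lambda$ for $\lambda>0$, with $C$ independent of $\lambda$ and $\pi$.

Since $\nu\le1-\sigma$, definition \eqref{eq:k} gives $k\xi<\nu\le j\xi$, and in particular $k\xi<1-\sigma$. The pairs $(c_i,+)$ with $1\le i\le j$ have order at most $k$. By \eqref{eq:elim}, their probabilities under $\pi_t$ decay faster than any power of $t$. So almost surely $\pii_t(+|c_i)\le\epsilon_t$ for large $t$, and \eqref{eq:cliff} gives
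\[
\partial Q^{\pii_t}(x)\ge-\lambda\epsilon_t^j\ge-2\lambda\alpha_t/\alpha .
\]
Fix $\lambda\in(0,1]$ with $(C+2/\alpha)\lambda\le b_*$. By \eqref{eq:theta}, $\theta_t(x)\ge(b_*-o(1))\Lambda_t$ almost surely. Therefore $\pi_t(+|x)\to1$. Moreover $\log\pi_t(-|x)\le-(b_*-o(1))\Lambda_t$, although $G_t(x,-)=0$.\qed

\section{Conclusion}

We described the policy produced by online natural actor-critic with $\epsilon$-greedy exploration. Its action probabilities follow the accumulated gaps of the trembling-hand MDP, up to the accumulated bias of the critic. When $\sum_t\alpha_t\beta_t$ is finite, the policy converges and the schedule determines its support. When the sum is infinite, the bias limits the robustness that is learned and can prevent convergence.

Several questions remain. We did not optimize the dependence of the constants on the MDP or the discount factor, and we identified the support of the limit but not its law. We also do not know whether non-convergence can occur with probability one, or what happens when $\nu+\xi\ge\sigma$, where the critic is no faster than the actor at rarely played actions.

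\appendix
\begin{center}{\Large\bf Appendices}\end{center}

Appendix \ref{app:lemmas} proves the lemmas used for Theorems \ref{thm:main} and \ref{thm:conv}. Appendix \ref{app:bias} proves the expansion of the bias used for Theorem \ref{thm:need}.

\section{Details of the Proof of Theorems \ref{thm:main} and \ref{thm:conv}}\label{app:lemmas}

\textit{Proof of Lemma \ref{lem:order}:} We follow Blackwell's argument \cite{blackwell}. There are finitely many deterministic policies, so one of them, say $s\mapsto a_s$, is greedy for $Q^*_\varepsilon$ along a sequence $\varepsilon\downarrow0$. Let $Q_\varepsilon$ be the $Q$-function of this policy with tremble $\varepsilon$. Apply Cramer's rule to the $|\cS|$ equations for its value function, whose coefficients are affine in $\varepsilon$. It shows that $Q_\varepsilon(s,a_s)-Q_\varepsilon(s,a)$ is a rational function of $\varepsilon$, with numerator of degree at most $|\cS|$ and no pole in $[0,1]$. This function is nonnegative along the sequence, hence on an interval $[0,\varepsilon_0]$. On that interval $Q_\varepsilon$ solves \eqref{eq:bellman}, so the rational function equals $\Delta_\varepsilon(s,a)$. It is either identically zero, as it is for $a=a_s$, or vanishes at $0$ to order at most $|\cS|$.\qed

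\medskip
\noindent\textit{Proof of Lemma \ref{lem:poisson}:} The transition graph of any policy contains that of a deterministic policy, so the chain is irreducible. The hitting times $\tau^\pi_s$ solve a linear system whose coefficients are affine in $\pi$ and which is nonsingular on the compact convex set of policies. They are therefore bounded and Lipschitz. First-step analysis and the formula for the mean return time give
\[
1+\ip{\pi}{\cP\tau^\pi_s}(s')=\tau^\pi_s(s')+\frac{\one\{s'=s\}}{\mu^\pi(s)}.
\]
Taking $s'=s$ proves the claims about $\mu^\pi$ and $1/\mu^\pi$. The display is also the first identity in \eqref{eq:poisson}. Applying $\cP$ to that identity gives $P^\pi\psi^\pi_y=\cP\tau^\pi_s-1$, which is the second. Finally, $d_t(z)\ge\epsilon_t/C$, and $\E_tJ_t'=\sum_{s',a'}\cP(s'|Z_t)/\mu^{\pii_t}(s')\le C$.\qed

\medskip
\noindent\textit{Proof of Lemma \ref{lem:drift}:} Let $h_t(z)=\Delta_{\epsilon_t}(z)+\ell_t+\|e_t\|+\alpha_t$, which is bounded. By \eqref{eq:logpi} and \eqref{eq:Y}, $|\log\pi_{t+1}(z)-\log\pi_t(z)|\le C\beta_th_t(z)$. Hence
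\[
|\pi_{t+1}(z)-\pi_t(z)|\le C\beta_t\pi_t(z)h_t(z).
\]
Let $\omega_t(z)=(1-\epsilon_t)\pi_t(z)/\pii_t(z)$. From
\[
\pii_{t+1}-\pii_t=(1-\epsilon_t)(\pi_{t+1}-\pi_t)+(\epsilon_t-\epsilon_{t+1})(\pi_{t+1}-1/|\cA|)
\]
and $\pii_t\ge\epsilon_t/|\cA|$, we get
\[
\Big|\frac{\pii_{t+1}(z)}{\pii_t(z)}-1\Big|\le C\beta_t\omega_t(z)h_t(z)+\frac{C}{t+1}.
\]
The ratio on the left is bounded away from zero, because $\pi_{t+1}\ge\pi_t/C$ and $\epsilon_t/2\le\epsilon_{t+1}\le\epsilon_t$. So the same bound holds for the absolute value of its logarithm.

Both $\pi_t(z)$ and $\omega_t(z)$ are at most $\min(1,|\cA|\pi_t(z)/\epsilon_t)$. Bounding this minimum by $1$ proves the first claim. The minimum is also at most $(|\cA|\pi_t(z)/\epsilon_t)^p\le C\pi_t(z)^p/\kappa_t$. Using this for the term $\Delta_{\epsilon_t}(z)$ in $h_t(z)$ proves the second claim.\qed

\medskip
\noindent\textit{Proof of Lemma \ref{lem:conc}:} Let $\lambda>0$, and suppose that $\lambda|x_u|\le C_0$ for $u\ge n$. From $e^v\le1+v+e^{|v|}v^2$ we obtain
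\[
\E_ue^{\lambda x_u}\le\exp\big(\lambda\E_ux_u+e^{C_0}\lambda^2\E_ux_u^2\big).
\]
The maximal inequality for nonnegative supermartingales then shows that, with probability at least $1-\delta$ given $\cF_n$,
\begin{equation}\label{eq:ville}
\sum_{u=n}^{t-1}(x_u-\E_ux_u)\le e^{C_0}\lambda\sum_{u=n}^{t-1}\E_ux_u^2+\frac{\log(1/\delta)}{\lambda}\qquad\text{for all }t\ge n.
\end{equation}
For the first claim, take $\lambda=1$ and $x_u=\alpha_{u+1}\beta_{u+1}J_{u+1}\le C$. Lemmas \ref{lem:poisson} and \ref{lem:drift} give $J_{u+1}\le CJ_u'$, so both $\E_ux_u$ and $\E_ux_u^2$ are at most $C\alpha_u\beta_u$. The remaining term $\alpha_n\beta_nJ_n$ is at most $C$. For the second claim, apply \eqref{eq:ville} to $x_u$ and $-x_u$ with $\lambda=1/\kappa_n$, and use the first claim.\qed

\section{Details of the Proof of Theorem \ref{thm:need}}\label{app:bias}

\textit{Proof of Lemma \ref{lem:bias}:} Write $a_t\approx a_t'$ if $\sum_{u=n}^{t-1}(a_u-a_u')\preceq\kappa_n(L_{n,t}+H_{n,t})$. By \eqref{eq:r} and Proposition \ref{prop:critic}, every sequence that is $\cO(r_t)$ is $\approx0$. This includes $\beta_t^2$. It also includes $\alpha_t\beta_t\|\rho_t\|$, because $\|\rho_t\|\le C(\|e_t\|+\ell_t)$ and $\alpha_t\|e_t\|\le\sqrt{\alpha_t}\,(\alpha_t+\|e_t\|^2)$. By Lemma \ref{lem:conc} and $J_t\ge1$, we have $x_t\approx\E_tx_t$ whenever $x_t$ is $\cF_{t+1}$-measurable and $|x_t|\le C\alpha_t\beta_t$.

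We first show that, for every weight $w_t$ and pair $z$,
\begin{equation}\label{eq:visits}
\alpha_t\beta_tw_t\one\{Z_t=z\}\approx\alpha_t\beta_tw_td_t(z).
\end{equation}
Let $U_t'=\alpha_t\beta_tw_td_t(z)\psi^{\pii_t}_z(Z_t)$. The function $d^\pi(z)\psi^\pi_z$ is bounded and Lipschitz in $\pi$, so $|U_t'|\le C\alpha_t\beta_t$. By telescoping, \eqref{eq:poisson} and Lemma \ref{lem:drift},
\[
0\approx U_{t+1}'-U_t'\approx\E_t[U_{t+1}'-U_t']=\alpha_t\beta_tw_t\big(\one\{Z_t=z\}-d_t(z)\big)+\cO(\alpha_t\beta_t^2).
\]
This proves \eqref{eq:visits}.

Next, Lemma \ref{lem:avg} with $m=1$ and Proposition \ref{prop:critic} give $\beta_tw_t\rho_t(y)\approx D_t$. To evaluate $D_t$, note that $Q_t-Q^{\pii_t}=-(I-\gamma P_t)^{-1}\rho_t$, and therefore
\[
\zeta_t=\gamma\big(Q^{\pii_t}(Z_{t+1})-P_tQ^{\pii_t}(Z_t)\big)+\cO(\|\rho_t\|).
\]
The critic's update and Lemma \ref{lem:drift} also give
\[
\rho_{t+1}(y)-\rho_t(y)=-\alpha_t\zeta_t(I-\gamma P_t)(y,Z_t)+\cO(\beta_t).
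\]
Since $\beta_{t+1}w_{t+1}-\beta_tw_t=\cO(\beta_t^2)$ and $\E_t|\psi^{\pii_t}_y(Z_{t+1})|\le C$, it follows that
\[
D_t=-\alpha_t\beta_tw_t(I-\gamma P_t)(y,Z_t)\,c^{\pii_t}(Z_t,y)+\cO\big(\alpha_t\beta_t\|\rho_t\|+\beta_t^2\big).
\]
Apply \eqref{eq:visits} with the weight $w_t(I-\gamma P_t)(y,z)c^{\pii_t}(z,y)$, and sum over $z$. We obtain
\[
\beta_tw_t\rho_t(y)\approx-\alpha_t\beta_tw_tg^{\pii_t}(y).
\]
This holds for every weight. Replacing $w_t$ by $-w_t(I-\gamma P_t)^{-1}(z,y)$ and summing over $y$ gives
\[
\beta_tw_t(Q_t-Q^{\pii_t})(z)\approx\alpha_t\beta_tw_tb^{\pii_t}(z).
\]
Finally, $\beta_tw_t(Q_{t+1}-Q_t)(z)$ is $\cO(\alpha_t\beta_t)$ and has conditional mean $\cO(\alpha_t\beta_t\|\rho_t\|)$, so it is $\approx0$. This proves the first claim.

For the second claim, let $\Sigma_t$ be the sum started at $u=0$. When $\Lambda_\infty=\infty$, \eqref{eq:final} gives $\limsup_tH_{0,t}/\Lambda_t\le C$ almost surely. Apply the first claim with $\delta=n^{-2}$. By the Borel--Cantelli lemma, almost surely $\limsup_t|\Sigma_t|/\Lambda_t\le C\kappa_n$ for all large $n$. Letting $n\to\infty$ completes the proof.\qed

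\end{document}
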